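# The Price of Coupling: Factor Two Is NP-Hard for Coupled Placement

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *Coupled Placement* problem, each job must be given a compute node and a storage node, subject to capacities on both. With only one kind of node this is the generalized assignment problem (GAP), for which optimal cost can be achieved in polynomial time after doubling the capacities. Korupolu, Meyerson, Rajaraman and Tagiku showed that tripling suffices for coupled placement. The known lower bounds left open whether doubling does.

We prove that it does not, unless P = NP, and that no constant amount of extra storage helps. For every constant β there is a δ > 0 for which the following is NP-hard: distinguish instances that can be placed within capacity from instances that cannot be placed even when compute capacities are multiplied by 2 + δ and storage capacities by β. In particular, coupled placement is NP-hard to approximate within some constant strictly larger than 2.

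Conversely, for every 0 < ε ≤ 1 we achieve optimal cost with compute blowup 2 + ε and storage blowup O(1/√ε). This order of growth is best possible relative to the configuration LP. Thus, if P ≠ NP, constant storage blowup is attainable exactly when the compute blowup is a constant strictly greater than 2. The same threshold holds for k-sided placement, for every fixed k ≥ 2. Finally, when both sides receive the same blowup, the configuration LP has integrality gap at least 5/2.

## 1 Introduction

A job in a data center usually runs on one machine and keeps its data on another. Its performance depends on the pair, so the two machines have to be chosen together. This is the *Coupled Placement* problem, formulated by Korupolu, Singh and Bamba [10]. Its approximability was first studied by Korupolu, Meyerson, Rajaraman and Tagiku [9].

If storage is ignored, the problem is GAP. The theorem of Shmoys and Tardos [18] then gives optimal cost with every capacity at most doubled. For coupled placement, the algorithm of [9] gives optimal cost with every capacity at most tripled. On the other side, 3-dimensional matching makes every factor *below* 2 NP-hard. These bounds are consistent with coupling being free, that is, with the Shmoys–Tardos guarantee extending unchanged to two resources. It does extend when each node sees only one job size (see Section 1.3).

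In this paper we show that coupling is not free, unless P = NP. To measure its price, we allow different blowups on the two sides. We then determine exactly which compute blowups can be combined with a constant storage blowup.

### 1.1 Problem definition

An instance of MinCP has a set of jobs, a set of compute nodes and a set of storage nodes. Each job $j$ has a list of *options* $o=(j,u,v)$, where $u$ is a compute node and $v$ is a storage node. Option $o$ has a cost $f_o$, a demand $p_o$ on $u$, and a demand $s_o$ on $v$. We scale all capacities to 1 and discard options that do not fit by themselves, so $p_o,s_o\in[0,1]$. In the formulation of [9], a pair that is not listed for a job can be given a prohibitive demand or cost.

A *placement* selects one option for every job. The *load* of a node is the total demand selected on it. A placement is *feasible* if all loads are at most 1.

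An *(α, β)-approximation* is a polynomial-time algorithm with the following guarantee. Whenever a feasible placement exists, it returns a placement with compute loads at most α, storage loads at most β, and cost at most that of the cheapest feasible placement. An α-approximation in the sense of [9] is an (α, α)-approximation.

In *k-sided placement* (Min$k$SP) there are $k$ kinds of nodes, and an option uses one node of each kind. There, α refers to the first side and β to all the others.

### 1.2 Our Results

Our main result is a lower bound.

- For every integer β ≥ 1 there is a δ > 0 such that MinCP has no (2 + δ, β)-approximation unless P = NP (Theorem 1). In particular, there is an absolute constant δ₀ > 0 such that MinCP has no (2 + δ₀)-approximation unless P = NP.

The bound holds when the only task is to find a placement, so relaxing the cost does not help. All storage demands in the hard instances are 1, and each compute node sees two demand values.

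The obstacle at factor 2 is the following. A reduction can force two jobs of demand 1 onto one node. To exceed 2, that node must also hold some small jobs. In a feasible placement, however, a single job of demand 1 already drives all small jobs off the node. So the small jobs must have somewhere else to go, and an approximate solution may send them there too.

We let them go, and treat their departure as information. We build a gadget in which a feasible placement can leave any one of $q$ classes of nodes empty. An occupied node can then be read as the statement "this variable does not take the value attached to my class". The jobs that leave the node form a new copy of the gadget, which excludes one more value. After a constant number of levels, only a short list of values remains for each variable. If the underlying formula is unsatisfiable, these lists contradict one another, and the storage nodes detect the contradiction.

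The factor 2 in the lower bound cannot be raised.

- For every integer $t\ge2$, MinCP has a $(2+1/(t^2-1),\,7t)$-approximation (Theorem 2). Hence, if P ≠ NP, an (α, β)-approximation exists for some constant β if and only if α > 2. The same holds for Min$k$SP with any fixed $k\ge 2$ (Corollary 1).

Weighting the two sides unequally in the counting argument of [9] already gives storage blowup $O(1/\varepsilon)$ at compute blowup $2+\varepsilon$. The new point in Theorem 2 is the square root, which is optimal for the standard relaxations.

- Relative to the configuration LP, compute blowup $2+\varepsilon$ requires storage blowup $\Omega(1/\sqrt\varepsilon)$. With equal blowups, its integrality gap is at least 5/2 (Theorem 3).

We do not determine the best ratio for equal blowups, and our constant δ₀ is very small.

### 1.3 Related Work

For one side, Lenstra, Shmoys and Tardos [12] gave a 2-approximation without costs and proved NP-hardness below 3/2. Shmoys and Tardos [18] added costs. A recent preprint [20] gives a conditional lower bound against every constant below 2. No one-sided lower bound can reach 2 itself. The factor 2 also survives some additional constraints, such as a limit on the number of jobs per machine [17].

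For $k$ sides, the factor $k+1$ is due to [9]. The partial resampling method of Harris and Srinivasan [7] gives capacity blowup $O(\log k/\log\log k)$.

If every node sees a single demand value, the capacities are cardinality constraints. The degree-bounded matroid algorithm of Király, Lau and Singh [8] then solves MinCP with optimal cost and at most one extra job per node, which is a 2-approximation. Linhares, Olver, Swamy and Zenklusen [13] obtain factor 2 for two matroid constraints. Our lower bound therefore has to combine coupling with unequal demands.

Several of our ingredients are borrowed.

- Detecting many pairwise inconsistent answers at once goes back to Feige [6]. It is used for congestion problems by Chuzhoy, Guruswami, Khanna and Talwar [5], and is close to the list-agreement soundness of Moshkovitz [14].
- Trees in which one large job displaces many small ones appear in work on max-min allocation and on the configuration LP [2, 19].
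- Shrinking a list by repeatedly excluding one candidate is familiar from membership-comparable sets [3, 15].
- Our algorithm combines the slots of [18] with iterative rounding [9, 11]. The 4-cycle gadget of Section 3.2 is the standard obstruction to rainbow matchings [4].

## 2 The hardness of factor two

We use the following convention. When we name only one node of an option, the other is a *private* node. It is created for that option, is available to no other job, and receives demand 1.

### 2.1 Claims and clashes

A *projection game* consists of a bipartite graph with sides $X$ and $Y$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{xy}:\Sigma\to\Sigma'$ for each edge $xy$. A labeling $\sigma$ gives labels in $\Sigma$ to $X$ and labels in $\Sigma'$ to $Y$. It satisfies the edge $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

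The only hardness result that we use is the following standard consequence of the PCP theorem and parallel repetition [1, 6, 16].

**Fact 1** *For every fixed $0<\eta\le1/2$ there is a polynomial-time reduction from 3SAT to projection games, in which all vertices of $X$ have the same degree, and all degrees and alphabet sizes are at most $\eta^{-O(1)}$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\eta$.*

A *claim* is a pair $(x,L)$ with $x\in X$ and $\emptyset\ne L\subseteq\Sigma$. It is *true* under $\sigma$ if $\sigma(x)\in L$. An *$r$-clash* is a set of claims $(x_1,L_1),\dots,(x_r,L_r)$ such that the $x_i$ are distinct neighbors of some $y\in Y$ and the sets $\pi_{x_iy}(L_i)$ are pairwise disjoint.

**Lemma 1** *Fix integers $r\ge2$ and $\ell\ge1$. There is an integer $D$ with $\ell<D\le(r\ell)^{O(1)}$, and a polynomial-time reduction from 3SAT formulas $\varphi$ to projection games with $|\Sigma|=D$, degrees at most $D$, and $|X|$ divisible by 8, such that:*

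*(i) If $\varphi$ is satisfiable, there is a labeling under which every $r$-clash contains at most one true claim.*

*(ii) If $\varphi$ is unsatisfiable, and at least half of the vertices $x\in X$ are given nonempty lists $L_x$ of size at most $\ell$, then some $r$ of the claims $(x,L_x)$ form an $r$-clash.*

*Proof* Apply Fact 1 with $\eta=1/(2r\ell^2)$. Take eight disjoint copies of the game, and duplicate a label of $\Sigma$ until the alphabet has the required size. Neither step changes the value.

For (i), take a labeling $\sigma$ that satisfies all edges. The projected list of a true claim contains $\sigma(y)$, and the projected lists in a clash are disjoint.

For (ii), suppose that there is no $r$-clash. For each $y$, choose a maximal set of listed neighbors whose projected lists are pairwise disjoint, and let $L_y$ be the union of these projected lists. Then $|L_y|\le(r-1)\ell$. By maximality, $L_y$ meets the projected list of every listed neighbor of $y$.

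Give each vertex a uniformly random label from its list, or an arbitrary label if its list is missing or empty. Every edge at a listed vertex of $X$ is satisfied with probability at least $1/((r-1)\ell^2)$. These are at least half of all edges, so the value exceeds $\eta$, a contradiction. ∎

### 2.2 A gadget with unit demands

Fix an integer $\beta\ge1$ for the rest of this section, and let $r=\beta+1$.

A *chain* through storage nodes $v_1,\dots,v_d$ consists of new compute nodes $u_0,\dots,u_d$ and $d$ new jobs, called *links*. Link $i$ has two options, with unit demands. It can *rest* on $u_{i-1}$, or it can *advance* to the pair $(u_i,v_i)$. If another job occupies $u_0$, all links are placed, and no compute node holds two jobs, then by induction every link advances.

**Lemma 2** *There is an integer $q=r^{O(r)}$ and a polynomial-time reduction from 3SAT formulas $\varphi$ to instances $G$ with unit demands, whose compute nodes form an array with $q$ columns, such that the following holds. Let $g$ be the number of rows and $n$ the number of jobs.*

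*(i) If $\varphi$ is satisfiable, then for every column there is a feasible placement that leaves that column empty.*

*(ii) If $\varphi$ is unsatisfiable, consider any placement of all but at most $n/q$ of the jobs, with compute loads at most 2 and storage loads at most $\beta$. Then at least $g$ compute nodes hold two jobs.*

*Proof* Take the game of Lemma 1 with $\ell=1$. Call its constant $D_0$, and let $m=|X|$. In this proof all claims have singleton lists. Each claim lies in at most $D_0(D_0^2)^{r-1}$ $r$-clashes.

Create a storage node $v_C$ for each $r$-clash $C$. For each claim $(x,\{a\})$, create a chain through all the nodes $v_C$ for which $C$ contains the claim. For each $x\in X$, create a *selector* job, which may be placed on the node $u_0$ of any of the $D_0$ chains of $x$. We say that $x$ *owns* its selector and the links and compute nodes of its chains. It owns at most $B=2D_0^{2r}$ jobs and at most $B$ compute nodes.

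Let $g=m/8$ and $q=8B+1$. Add unused compute nodes until there are exactly $Bm=(q-1)g$, and arrange them arbitrarily in $g$ rows and $q-1$ columns. Add a last column of $g$ *spare* nodes. For every option $(j,u,v)$ defined so far, add the option $(j,u',v)$, where $u'$ is the spare in the row of $u$.

For (i), let $\sigma$ be the labeling of Lemma 1(i). Put the selector of each $x$ on the chain of $(x,\{\sigma(x)\})$. Let the links of these chains advance, and let all other links rest. Each compute node holds at most one job. The load of $v_C$ is the number of true claims in $C$, which is at most 1. The spare column is empty. To empty any other column instead, move each job in that column to the spare of its row.

For (ii), call $x$ *intact* if all its jobs are placed, none of them is on a spare, and no two of them share a compute node. The selector of an intact $x$ picks a claim, and every link in the chain of that claim advances. If at least half of $X$ were intact, Lemma 1(ii) would give an $r$-clash $C$ among the picked claims. Then $v_C$ would have load $r>\beta$. So more than $m/2$ vertices are not intact.

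At most $n/q\le Bm/q\le m/8$ vertices own an unplaced job. The spares hold at most $2g=m/4$ jobs, so at most $m/4$ vertices own a job on a spare. Hence more than $m/8=g$ vertices own a compute node that holds two jobs. ∎

### 2.3 The reduction

Given $\varphi$, let $G,q,g,n$ be as in Lemma 2. We apply Lemma 1 to the same formula a second time, now with $\ell=q-1$. From here on, $X$, $\Sigma$, $D$, claims and clashes refer to this second game. Order $\Sigma$ arbitrarily, and set

$$h=D-q+1,\qquad K=D^r(qg)^{h(r-1)},\qquad \delta=\frac{1}{rD^rq^{2hr}}.$$

Note that $h\ge1$ and $\delta\le 1/q$. Both $h$ and $\delta$ depend only on $\beta$.

**Trees.** For each $x\in X$ we build a tree of disjoint copies of $G$, with levels $1,\dots,h$. Level 1 consists of one copy. For each compute node $u$ in a copy at level $i<h$, there is a *child copy* of $u$ at level $i+1$. Each of the $n$ jobs of the child copy receives one additional option: it may *stay home* on $u$, with compute demand $1/n$. The compute nodes at level $h$ are the *leaves*. Each tree has $(qg)^h$ leaves.

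**Lists.** The copy at level 1 has the list $\Sigma$. In a copy with list $L$, a compute node in column $c$ receives the list obtained by deleting the $c$-th smallest element of $L$. A child copy inherits the list of its parent node. A copy at level $i$ has a list of size $D-i+1\ge q$, so this is well defined.

A leaf has a list of size $q-1$. This list depends only on the $h$ columns along the path to the leaf, so at most $q^h$ different lists occur on leaves. A leaf with list $L$ in the tree of $x$ *makes* the claim $(x,L)$.

**Checks.** A *check* is a set of $r$ leaves whose claims form an $r$-clash. For each check we create one storage node and $r$ *guard* jobs, one for each of its leaves. A guard has two options. It may stay home on its leaf, with compute demand $1/K$. Or it may use the storage node of its check, with storage demand 1.

A check containing a given leaf is determined by a vertex $y$ (at most $D$ choices), $r-1$ further neighbors of $y$ (at most $D^{r-1}$ choices), and one leaf in each of their trees. So every leaf has at most $K$ guards.

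Since $h$ and $r$ are constants, the instance is built in polynomial time.

**Lemma 3** *If $\varphi$ is satisfiable, the instance has a feasible placement.*

*Proof* Let $\sigma$ be the labeling of Lemma 1(i). We process the tree of $x$ from the top, declaring some copies *active*. We maintain that the list of an active copy contains $\sigma(x)$. The copy at level 1 is active.

In an active copy, at most one column deletes $\sigma(x)$ from the list. By Lemma 2(i), we can place all jobs of the copy feasibly inside the copy while leaving that column empty. Call the compute nodes that receive a job *occupied*. The list of every occupied node contains $\sigma(x)$. No node of an inactive copy is occupied.

A child copy is active exactly when its parent node is occupied. The jobs of inactive copies stay home. The guards of an occupied leaf go to their checks, and all other guards stay home.

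An occupied node holds one job of demand 1 and nothing else. Any other compute node of a copy holds either $n$ jobs of demand $1/n$ or at most $K$ guards of demand $1/K$. Private nodes and the storage nodes of the copies have load at most 1. Finally, every occupied leaf makes a true claim. So a check contains at most one occupied leaf, and its storage node has load at most 1. ∎

**Lemma 4** *If $\varphi$ is unsatisfiable, every placement has a compute load greater than $2+\delta$ or a storage load greater than $\beta$.*

*Proof* Suppose that some placement has neither. Call a compute node of a copy *crowded* if it holds two jobs of that copy. No node holds three such jobs, since $2+\delta<3$.

Consider a copy that is at level 1 or has a crowded parent. At most $\delta n\le n/q$ of its jobs stay home. The others are placed inside the copy, where they create compute loads at most 2 and storage loads at most $\beta$. By Lemma 2(ii), the copy has at least $g$ crowded nodes. By induction on the level, every tree has at least $g^h$ crowded leaves.

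Let $M=\lceil (g/q)^h\rceil$. Since at most $q^h$ lists occur, for every $x\in X$ we can choose a set $S_x$ of $M$ crowded leaves in the tree of $x$ that all have the same list $L_x$. We have $|L_x|=q-1$. By Lemma 1(ii), there are vertices $x_1,\dots,x_r$ whose claims $(x_i,L_{x_i})$ form an $r$-clash.

Each of the $M^r$ tuples in $S_{x_1}\times\dots\times S_{x_r}$ is therefore a check. Its storage node holds at most $\beta=r-1$ guards, so one of its guards stays home. Different checks have different guards. Hence one of the $rM$ leaves in $S_{x_1}\cup\dots\cup S_{x_r}$ holds at least $M^{r-1}/r$ guards. This leaf is crowded, so its load is at least

$$2+\frac{M^{r-1}}{rK}\;\ge\;2+\frac{(g/q)^{h(r-1)}}{rD^r(qg)^{h(r-1)}}\;=\;2+\frac{1}{rD^rq^{2h(r-1)}}\;>\;2+\delta .$$

This is a contradiction. ∎

**Theorem 1** *For every integer $\beta\ge1$ there is a $\delta>0$ such that it is NP-hard to distinguish MinCP instances that have a feasible placement from instances in which every placement has a compute load greater than $2+\delta$ or a storage load greater than $\beta$.*

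*Consequently, unless P = NP, MinCP has no $(2+\delta,\beta)$-approximation, and it has no $(2+\delta_0)$-approximation for some absolute constant $\delta_0>0$.*

*Proof* The first statement follows from Lemmas 3 and 4. A $(2+\delta,\beta)$-approximation would distinguish the two cases: run it for its polynomial time bound and inspect the loads of its output. For the last statement, take $\beta=3$. ∎

**The size of δ.** We have $q=r^{O(r)}$ and $h\le D\le(rq)^{O(1)}=r^{O(r)}$, so $\delta\ge\exp(-r^{O(r)})$. Thus, for every sufficiently small fixed $\varepsilon>0$ and unless P = NP, compute blowup $2+\varepsilon$ requires storage blowup

$$\Omega\!\left(\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)}\right).$$

**Node-independent requirements.** The reduction does not need a job's requirements to depend on where it is placed. Give the compute nodes at level $i$ capacity $n^{-i}$, and give the jobs at level $i$ compute requirement $n^{-i}$. Give each guard compute requirement $n^{-h}/K$, and give its private compute node the same capacity. Let all storage requirements and capacities be 1. After scaling, this is the instance above.

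Now allow every pair for every job, at cost 0 if it is a listed option and cost 1 otherwise. A placement of cost 0 uses only listed options. So the inapproximability persists when each job has one fixed compute requirement and unit storage requirement.

## 3 Above factor two

We start from the linear relaxation of MinCP used in [9].

$$\begin{aligned}
\text{Minimize:}\quad&\textstyle\sum_o f_ox_o\\
\text{Subject to:}\quad&\textstyle\sum_{o\text{ of }j}x_o=1&&\text{for every job }j,\\
&\textstyle\sum_{o\text{ using }u}p_ox_o\le1&&\text{for every compute node }u,\\
&\textstyle\sum_{o\text{ using }v}s_ox_o\le1&&\text{for every storage node }v,\\
&x\ge0.
\end{aligned}$$

### 3.1 A (2 + ε, O(1/√ε))-approximation algorithm for MinCP

Fix an integer $t\ge2$, let $\theta=1/t^2$, and let $x^*$ be an optimal solution of the LP. We form slots as in [18], but fill each one only to $1-\theta$.

For each compute node, sort its options by nonincreasing $p_o$. Lay them out as consecutive intervals of lengths $x^*_o$. Cut their union into *slots* of length $1-\theta$, of which the last may be shorter.

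We define a bipartite multigraph between jobs and slots. Whenever an option of job $j$ overlaps a slot in positive length, there is an edge $e$ between $j$ and that slot. The edge inherits the nodes, the cost $f_e$ and the demands $p_e,s_e$ of the option.

**Lemma 5** *If at most one edge is chosen at each slot, every compute node has load at most $2+1/(t^2-1)$.*

*Proof* The edge chosen at the first slot of a node has demand at most 1. The edge chosen at a later slot has demand at most the average demand over the preceding slot, which has length exactly $1-\theta$. By the capacity constraint of the node, these averages sum to at most $1/(1-\theta)=1+1/(t^2-1)$. ∎

We round a second LP, which has a variable $y_e\ge0$ for each edge and minimizes $\sum_e f_ey_e$. Its constraints are the following.

- The variables at each job sum to 1.
- The variables at each slot sum to at most $1-\theta$.
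- Each storage node $v$ satisfies $\sum_{e\in R_v}s_ey_e\le b_v$.

Initially $R_v$ is the set of all edges that use $v$, and $b_v=1$. The overlap lengths form a feasible solution with the same cost as $x^*$.

Algorithm SlackRound repeats the following round until every job is assigned.

1. **Extreme point:** Find an optimal extreme point $y$ of the current LP.
2. **Simplify:** Execute the first of these steps that applies.
   - (a) Delete an edge with $y_e=0$.
   - (b) Drop the constraint of a slot that has at most one edge.
   - (c) If the constraint of $v$ is still present and some $e\in R_v$ has $y_e\ge1/t$, *release* $e$: remove it from $R_v$ and decrease $b_v$ by $s_ey_e$.
   - (d) Drop the constraint of a storage node with $|R_v|\le6t$.
   - (e) If a job has a single edge, assign the job to that edge and delete both.

The slack $\theta$ forces the values along a path of degree-two vertices to drift. Such a path, however long, then has few edges of small value. This is the content of the next proof.

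**Lemma 6** *As long as a job remains, one of the steps (a)–(e) applies.*

*Proof* Suppose that none applies. Then all variables are positive. Every job, and every slot whose constraint is present, has degree at least 2.

Let $N$ be the number of edges and $n_s$ the number of storage constraints still present. Call a vertex *tight* if it is a job, or a slot whose constraint is present and holds with equality. Let $n_0$ be the number of tight vertices. Since $y$ is an extreme point with no zero coordinate, $N\le n_0+n_s$.

Call a vertex *plain* if it is tight and has degree 2. Using $d-2\ge d/3$ for $d\ge3$, we get

$$2n_s\;\ge\;2(N-n_0)\;=\sum_{w\text{ tight}}(\deg w-2)+\sum_{w\text{ not tight}}\deg w\;\ge\;\frac13\sum_{w\text{ not plain}}\deg w .$$

Split every vertex that is not plain into copies of degree one. The graph falls apart into cycles and at most $3n_s$ paths, and all vertices of degree 2 in them are plain.

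Let $e,e',e''$ be consecutive edges of a component, where $e,e'$ meet at a job and $e',e''$ meet at a slot. (On a cycle of length two, $e''=e$.) Then $y_e+y_{e'}=1$ and $y_{e'}+y_{e''}=1-\theta$, so

$$y_{e''}=y_e-\theta .$$

Following this relation around a cycle gives a contradiction, so there are no cycles. An edge exists, so there is a path, and hence $n_s\ge1$.

On each path, the values of the odd-numbered edges form an arithmetic progression with difference $\pm\theta$, and so do the values of the even-numbered edges. Such a progression has at most $t$ terms in the interval $(0,1/t)$. So at most $2t\cdot3n_s=6tn_s$ edges in total have value less than $1/t$.

Since (c) does not apply, every edge in a remaining storage constraint has value less than $1/t$. Each edge lies in at most one such constraint. So one of these constraints has at most $6t$ edges, and (d) applies, a contradiction. ∎

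**Theorem 2** *For every integer $t\ge2$, SlackRound is a $(2+1/(t^2-1),\,7t)$-approximation for MinCP. Its cost is at most the value of the linear relaxation.*

*Proof* Each round deletes an edge, releases an edge or drops a constraint. By Lemma 6, all jobs are assigned after polynomially many rounds. After each step, the restriction of $y$ to the remaining edges is feasible for the new LP. So the cost of the assigned jobs plus the value of the LP never increases.

An edge assigned in step (e) has $y_e=1>1-\theta$. The constraint of its slot was therefore dropped earlier, when this edge was the only one at the slot. So each slot receives at most one job, and Lemma 5 bounds the compute loads.

Consider a storage node $v$. Since (c) has priority over (e), each edge assigned to $v$ was either released, or belonged to $R_v$ when the constraint of $v$ was dropped. There are at most $6t$ edges of the second kind, each with demand at most 1. Releasing an edge $e$ decreases $b_v$ by at least $s_e/t$, and $b_v$ stays nonnegative. So the released edges have total demand at most $t$, and the load of $v$ is at most $7t$. ∎

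For $0<\varepsilon\le1$, the choice $t=\lceil\sqrt{1+1/\varepsilon}\,\rceil$ gives a $(2+\varepsilon,O(1/\sqrt\varepsilon))$-approximation.

**Corollary 1** *Assume P ≠ NP, and fix $k\ge2$ and $\alpha\ge1$. Then Min$k$SP has an $(\alpha,\beta)$-approximation for some constant $\beta$ if and only if $\alpha>2$.*

*Proof* Theorem 1 extends to $k$ sides by using private nodes on the additional sides. This rules out $\alpha\le2$.

For $\alpha>2$, run SlackRound with all nodes of sides $2,\dots,k$ treated as storage nodes, and with the bound $6t$ in step (d) replaced by $6(k-1)t$. Each edge now lies in at most $k-1$ storage constraints, so the last paragraph in the proof of Lemma 6 still applies. The blowups are $2+1/(t^2-1)$ and $(6k-5)t$. Choose $t$ so that the first is at most $\alpha$. ∎

### 3.2 Integrality gaps

A *configuration* of a node is a set of options that use it, belong to distinct jobs, and have total demand at most 1 on it. The *configuration LP* strengthens the relaxation above. It requires, at every node, that the values $x_o$ of the options using that node be a convex combination of indicator vectors of configurations.

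A simpler form of the trees of Section 2.3 gives lower bounds for this LP. Let $H$ be an instance with $n$ jobs and unit demands. Suppose that it has a fractional placement in which every load is at most $1-\eta$, where $\eta>0$. Choose $h$ with $n(1-\eta)^h\le1$.

The instance $H^*$ is a tree of copies of $H$ with $h$ levels and one copy at level 1. Every node $w$ of every copy, on either side, has $n$ *residents*. These are jobs that may stay home on $w$ with demand $1/n$. If $w$ is at a level $i<h$, its residents are the jobs of a child copy at level $i+1$. If $w$ is at level $h$, its residents are new jobs. Their only other option is one new pair of nodes, shared by the residents of $w$, with unit demands.

**Lemma 7** *The configuration LP of $H^*$ is feasible.*

*Proof* Use the given fractional placement at level 1, and proceed downward. Suppose that a node $w$ receives load $\mu$ from the jobs of its own copy. Let each resident of $w$ stay home to the extent $1-\mu$. For the remainder, use $\mu$ times the given fractional placement in the child copy, or use the shared pair if $w$ is at level $h$.

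At $w$, this is a convex combination of singleton configurations, with total weight $\mu$, and the configuration of all residents, with weight $1-\mu$. By induction, $\mu\le(1-\eta)^i$ at level $i$. So each shared pair has load at most $n(1-\eta)^h\le1$. Singleton and empty configurations suffice there and on the private nodes of home options. ∎

**Theorem 3** *(i) For every integer $t\ge2$ there is an instance whose configuration LP is feasible, but in which every placement has a compute load at least $2+1/(2t^2+1)$ or a storage load at least $t$.*

*(ii) For every integer $N\ge2$ there is an instance whose configuration LP is feasible, but in which every placement has a load at least $5/2-1/(2N)$.*

*Proof* In both cases we describe $H$ and apply Lemma 7. A node is *crowded* if it holds at least two jobs of its own copy.

(i) Take $2t$ chains with $t$ links each. Within each chain, $v_1,\dots,v_t$ are all the same storage node. Add one selector, which may be placed on the node $u_0$ of any chain. Then $n=2t^2+1$.

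Let $\eta=1/(2t^2)$. Place the selector on each chain to the extent $1/(2t)$, and let link $i$ advance to the extent $1/(2t)+i\eta$. The nodes $u_0,\dots,u_{t-1}$ have load $1-\eta$, and $u_t$ has load $1/t$. The storage node of a chain has load $1/2+(t+1)/(4t)\le7/8\le1-\eta$. A private node has no more load than the compute node of its option.

Suppose that a placement of $H^*$ has compute loads less than $2+1/n$ and storage loads less than $t$. If all jobs of a copy are placed inside it, the copy has a crowded compute node, since otherwise all $t$ links of one chain would advance. No resident of that node can stay home. Starting from level 1, we reach a crowded node at level $h$. Its $n$ residents all use one pair, a contradiction.

(ii) Take $N$ disjoint copies of the bipartite 4-cycle. Each cycle has two jobs, one for each of its perfect matchings, and the options of a job are the two edges of its matching. Add one further pair of nodes that every job may use. Then $n=2N$.

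Let $\eta=1/(2N+1)$. Place each job on the further pair to the extent $\eta$, and on each of its other options to the extent $(1-\eta)/2$. Every node has load $1-\eta$.

Edges from different perfect matchings of a 4-cycle share a node. So at most $N+1$ jobs can be placed inside a copy without crowding a node.

Suppose that a placement of $H^*$ has all loads less than $2+(N-1)/(2N)$. A crowded node then keeps at most $N-2$ of its residents, so at least $N+2$ leave. The copy at level 1 holds $2N\ge N+2$ jobs. By induction there is a crowded node at level $h$. At least $N+2$ of its residents use one pair, a contradiction. ∎

Part (i) shows that Theorem 2 has the right order of growth as a rounding theorem, for both relaxations.

## 4 Concluding remarks

Unless P = NP, the factor 2 of generalized assignment does not survive the addition of a second resource, whatever constant blowup that resource is given. Every constant factor larger than 2 does survive.

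Two quantitative questions remain. The first is the best ratio for equal blowups. Our NP-hardness bound is only slightly above 2, while no rounding of the configuration LP can do better than 5/2. The second is the storage blowup needed at compute blowup $2+\varepsilon$. It is $\Theta(1/\sqrt\varepsilon)$ relative to the configuration LP, but our lower bound for general algorithms is only $\Omega(\log\log(1/\varepsilon)/\log\log\log(1/\varepsilon))$. A stronger relaxation might close part of this gap.
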